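# Lattice Representations of Linear MPC Laws Can Be Superexponentially Large

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the worst-case size of the two-level lattice (max–min) representation of a linear Model Predictive Control (MPC) law, up to a constant in the exponent. The AReN algorithm of Ferlez and Shoukry builds a ReLU architecture around this representation. For $n$ states and $\rho$ inequality constraints it provides up to $2^{O(n\rho)}$ min-terms, although the law has at most $2^\rho$ regions. We show that this excess is necessary: the worst case is $2^{\Theta(\rho\min\{n,\rho\})}$ terms. Our examples are stable plants whose only constraint is symmetric input saturation, and the bound survives the addition of exponentially many arbitrary affine functions. In contrast, we give every MPC law an explicit hinging hyperplane representation with $2^{O(\rho)}$ max units, and show that this order is also optimal. For MPC laws, this proves a strong form of the conjecture of Ferlez and Shoukry that hinging hyperplanes need fewer max units than the lattice representation.

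## 1 Introduction

The MPC law of a constrained Linear Time-Invariant (LTI) system with quadratic cost is Continuous and Piecewise-Linear (CPWL) [2]. It is therefore a maximum of minima of its own local linear functions [3, 4]. Ferlez and Shoukry [1] use this *lattice representation* to choose, before training, a ReLU architecture that can implement the law exactly.

Their algorithm, AReN, makes two estimates. The first bounds the number of local linear functions by a count $N_{\rm est}\le 2^\rho$ of candidate active sets. The second bounds the number of minima by the number of cells of a hyperplane arrangement, which is $N_{\rm est}^{O(n)}$.

The second estimate dominates the size of the network, and it uses nothing about MPC. One might expect to replace it by the number of regions of the law, or at least by a fixed power of that number. We show that this is impossible. We also show that the hinging hyperplane representation, which [1, Section 6] conjectures to be more economical, does avoid the factor $n$ in the exponent.

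The proofs rest on three observations:

- A thin pit in the graph of a function can force points on opposite sides of a hyperplane into different minima, even far from the pit. A circuit with $O(k)$ ReLUs can create $2^k$ such pits.
- A quadratic program with box constraints can imitate such a circuit without acquiring any local linear function that would undo this effect.
- Relaxing all MPC constraints along a ray expresses the optimizer as a sum of chord lengths, one for each active set. Each chord length has a short hinging hyperplane expansion.

**Related work:** Lattice representations of explicit MPC laws were developed by Wen, Ma and Ydstie [7], and irredundant ones by Xu et al. [8]. Formulas with one minimum per convex region appear in [7] and in the network constructions of [9]. Our Theorem 1 implies that no such formula holds for all MPC laws if only local linear functions are used. Zanotti [10] showed that, in fixed dimension $n$, a CPWL function with $N$ local linear functions can have $N^{n+1-o(1)}$ pieces. Counting pieces cannot give more than $2^\rho$ for an MPC law, and we know of no earlier lower bound for these laws beyond $2^{O(\rho)}$.

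Wang and Sun [5] proved that maxima of $n+1$ affine functions suffice to represent any CPWL function; see also [6]. We use their reduction. Applied directly to $N$ local linear functions it gives $O(N^{n+1})$ summands, which is again $2^{O(n\rho)}$. Exact deep networks for MPC laws were given by Karg and Lucia [11].

CPWL functions and ReLU networks can be realized exactly by parametric programs with general polyhedral constraints [12, 13]. Our realization is approximate, but it uses input bounds alone and controls the local linear functions on the whole state space. Like Löfberg [14], we use memoryless states to produce the required cost.

## 2 Problem Formulation

### 2.1 Dynamical Model and MPC Controller

Consider $x(t+1)=Ax(t)+Bu(t)$, $y(t)=Cx(t)$, with $n$ states, $m$ inputs and $l$ outputs. As in [1], the controller minimizes

$$x(N_c+1)^TPx(N_c+1)+\sum_{t=0}^{N_c}\big(x(t)^TQx(t)+u(t)^TRu(t)\big)$$

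subject to box constraints on $u(0),\dots,u(N_c)$ and $y(1),\dots,y(N_c)$, and returns $u(0)$. There are $\rho=2lN_c+2m(N_c+1)$ inequalities. Here $P,Q\succeq0$ and $R\succ0$, and $P$ solves the algebraic Riccati equation unless stated otherwise. The boxes contain $0$ in their interiors, so the feasible states form a convex polyhedron $X$ with nonempty interior.

By [2], the problem is equivalent to

$$\min_z\ \tfrac12z^THz\quad\text{subject to}\quad Gz\le q,\qquad q=W+Sx,\tag{1}$$

with $H\succ0$. Each component of the MPC law is an entry of the optimizer $z^*(q)$ plus a linear function of $x$.

Let $\mathcal A$ be the family of sets $\alpha\subseteq\{1,\dots,\rho\}$, including $\emptyset$, for which the rows $G_\alpha$ are linearly independent. For such $\alpha$ the matrix $G_\alpha H^{-1}G_\alpha^T$ is invertible, so $\alpha$ passes AReN's feasibility test. Thus $|\mathcal A|\le N_{\rm est}\le2^\rho$.

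### 2.2 Lattice and Hinging Hyperplane Forms

A *local linear function* of a scalar CPWL function $f$ is an affine function that equals $f$ on a nonempty open set.

**Definition 1.** A *lattice form* of $f$ with $M$ terms is an identity

$$f=\max_{1\le i\le M}\ \min_{\ell\in\mathcal L_i}\ell,$$

where the $\mathcal L_i$ are finite sets of affine functions. A function in the form is *auxiliary* if it is not a local linear function of $f$. A *lattice representation* is a lattice form without auxiliary functions.

Lattice representations are the objects used in [1, Theorem 1] and in [3, 7, 8].

**Definition 2.** A *hinging hyperplane form* of $f$ is an expression of $f$ as a signed sum of maxima, each of at most $n+1$ affine functions.

A maximum or minimum of $j$ arguments costs $j-1$ *units*. In particular, a lattice form with $M$ terms costs at least $M-1$ units.

### 2.3 Main Problem

**Problem 1.** Let $f$ range over the components of all MPC laws with $n$ states and at most $\rho$ inequalities. Determine:

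- the least $M^*(n,\rho)$ such that each $f$ has a lattice representation with at most that many terms;
- the least $U^*(n,\rho)$ such that each $f$ has a hinging hyperplane form with at most that many units.

The second quantity is the maxi-min size proposed in [1, Section 6], with the maximum taken over MPC laws.

## 3 Framework

### 3.1 Main Results

**Theorem 1 (Lower bounds).** Let $d\ge3$, $h\ge1$ and $m=3h+5d+4$. There is an MPC problem with $2d$ states, $m$ inputs, nilpotent $A$, $Q=I$, and no constraints except $|u_i|\le1$, whose law is the same for every $N_c\ge1$ and has at most $3^m$ convex regions. One component $f$ of this law has the following properties.

(a) Every lattice form of $f$ with fewer than $2^h$ auxiliary functions has at least $2^{(d-2)h}$ terms.

(b) Every hinging hyperplane form of $f$ has more than $2^h$ units.

For $d\ge7$ and large $h$, the number of terms exceeds the number of regions. As $d$ grows, it exceeds any fixed power of that number.

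**Theorem 2 (Upper bounds).** Every component of an MPC law has, on $X$:

(a) a lattice representation with at most $|\mathcal A|^{\min\{n,\rho\}+1}$ terms;

(b) a lattice form with at most $|\mathcal A|$ terms and $(\rho+1)|\mathcal A|$ affine functions;

(c) a hinging hyperplane form with at most $|\mathcal A|\sum_{j=1}^{n+1}\binom{\rho+1}{j}$ summands, each with at most $\min\{n,\rho\}+1$ arguments.

**Corollary 1.** For $n\ge6$ and $\rho\ge180$, with absolute implied constants,

$$M^*(n,\rho)=2^{\Theta(\rho\min\{n,\rho\})},\qquad U^*(n,\rho)=2^{\Theta(\rho)}.$$

*Proof.* The upper bounds follow from Theorem 2 and $|\mathcal A|\le2^\rho$. For the lower bounds, apply Theorem 1 with $h=\lfloor\rho/60\rfloor$, $d=\min\{\lfloor n/2\rfloor,h\}$ and $N_c=2$. The problem has $6m\le60h\le\rho$ inequalities. Pad it to $n$ states with coordinates that have zero dynamics. ∎

### 3.2 Obstructions to Short Lattice Forms

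The lower bound is a fooling-set argument.

**Definition 3.** Let $\mathcal L$ be a finite set of affine functions. A triple of points $(p,p',y)$ is *blocking* for $(f,\mathcal L)$ if every $\ell\in\mathcal L$ satisfies

$$\ell(p)<f(p),\quad\text{or}\quad\ell(p')<f(p'),\quad\text{or}\quad\ell(y)>f(y).$$

A finite set $Z$ is an *$M$-obstruction* for $(f,\mathcal L)$ if it contains $M$ points, any two of which form a blocking triple with some $y\in Z$.

**Lemma 1.** If $(f,\mathcal L)$ has an $M$-obstruction, then every lattice form of $f$ with functions from $\mathcal L$ has at least $M$ terms.

*Proof.* At each of the $M$ points, some term equals $f$. Suppose the same term does so at two of them, $p$ and $p'$. All its functions are then at least $f$ at both points. At any $y$ the term is at most $f(y)$, so one of these functions satisfies $\ell(y)\le f(y)$. Hence no triple $(p,p',y)$ is blocking, a contradiction. ∎

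We say that $\ell$ *misses* $Z$ if $\ell-f$ is positive throughout $Z$ or negative throughout $Z$. Adding such functions to $\mathcal L$ preserves the obstruction $Z$. If $\ell$ does not miss $Z$, then its graph meets the *lifted hull*

$$\operatorname{conv}\{(p,f(p)):p\in Z\}.$$

### 3.3 Circuits and Their Branches

A *circuit* with $g$ gates on $\mathbb R^d$ computes $r_i=\max\{a_i,0\}$ for $i=1,\dots,g$, where $a_i$ is affine in the input $p$ and in $r_1,\dots,r_{i-1}$. Its output is affine in $p$ and $r$. An absolute value costs one gate.

Replacing each gate by either $r_i=a_i$ or $r_i=0$ makes the output an affine function of $p$. We call this function a *branch* if the choices are consistent with some input: at that input, $a_i\ge0$ for each gate of the first kind and $a_i\le0$ for each gate of the second. Ties are allowed, which will make our obstructions stable under perturbation.

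## 4 Bounding the Number of Terms for a Small Circuit

Throughout this section, $k=h+d$ and $p=(s,w)\in\mathbb R\times\mathbb R^{d-1}$.

### 4.1 Folding

We use the tent map [15] and Yarotsky's interpolation of a parabola [16]. Put

$$t_0(s)=s,\qquad t_{i+1}(s)=1-2|t_i(s)|,\qquad c(s)=\sum_{i=1}^k2\cdot4^{-i}\,(1+t_i(s)).$$

For $\sigma=(\sigma_0,\dots,\sigma_{k-1})\in\{\pm1\}^k$, let $t_i^\sigma$ and $c_\sigma$ be the affine functions obtained by replacing each $|t_i|$ by $\sigma_it_i$.

Running $t_i=\sigma_i(1-t_{i+1})/2$ backward from $t_k=0$ gives a point $s_\sigma$ at which $t_i$ has strict sign $\sigma_i$ for all $i<k$. The points $s_\sigma$ are the odd multiples of $2^{-k}$ in $(-1,1)$, and $t_k^\sigma(s)=\pm2^k(s-s_\sigma)$.

If $|t_{i+1}|\le1-\gamma$, then $\gamma/2\le|t_i|\le1-\gamma/2$. Hence

$$|t_k(s)|\le\tfrac12\quad\Longrightarrow\quad|t_i(s)|\ge2^{-k-1}\ \text{ for all }i<k.\tag{2}$$

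For $t'=1\pm2t$ we have $1-t^2=\frac12(1+t')+\frac14(1-t'^2)$. Iterating this identity gives

$$c_\sigma(s)=1-4^{-k}-s^2+(s-s_\sigma)^2\qquad\text{for all }s.\tag{3}$$

We will use the following counting fact twice.

**Lemma 2.** Let $Y$ be a finite set of vectors in which each coordinate takes at most two values once all later coordinates are fixed. Then an affine subspace of dimension $j$ contains at most $2^j$ points of $Y$.

*Proof.* Project the points in the subspace onto their last $i$ coordinates, for $i=0,1,2,\dots$. At each step the number of images at most doubles. If it increases, two new images share an old one, so the affine dimension also increases. This happens at most $j$ times. ∎

### 4.2 One Large Obstruction

**Lemma 3.** There are $v_0,\dots,v_{k-1}\in\mathbb R^{d-1}$ with $\|v_i\|_\infty\le2^{-k-1}$ such that the vectors $v_\sigma=\sum_i\sigma_iv_i$ are nonzero and the hyperplanes $v_\sigma^\perp$ cut $\mathbb R^{d-1}$ into at least $2^{(d-2)h}$ open cells.

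*Proof.* We count flats, as Zuev [18] did for threshold functions. Choose the $v_i$ small and generic, so that $\sigma\mapsto v_\sigma$ preserves the independence of every independent set of at most $d-1$ sign vectors.

By Lemma 2, there are at least $(2^{k-1})^{d-2}$ ordered independent $(d-2)$-tuples of sign vectors, and at most $(2^{d-2})^{d-2}$ of them span any one subspace. So they span at least $2^{(d-2)h}$ subspaces.

Two distinct subspaces of this kind together contain $d-1$ independent sign vectors, so their images are distinct. The orthogonal complements of these images are distinct lines, each an intersection of hyperplanes $v_\sigma^\perp$. By Zaslavsky's theorem [17], the number of cells is the sum of the absolute Möbius values of all such intersections, and each of these values is at least $1$. ∎

Define

$$\psi(s,w)=\sum_{i=0}^{k-1}\big(|t_i(s)+v_i^Tw|-|t_i(s)|\big),$$

$$\Gamma(s,w)=c(s)-\max\Big\{0,\ 4^{-k}\big(\tfrac12-|t_k(s)|-\|w\|_1\big)-\Lambda|\psi(s,w)|\Big\}.$$

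This is a circuit with $2k+d+2$ gates. Its graph is a concave roof with a pit at each point $y_\sigma=(s_\sigma,0)$. For large $\Lambda$, that pit is very thin in the direction $v_\sigma$.

**Proposition 1.** For large $\Lambda>0$, the function $\Gamma$ and its branches have a $2^{(d-2)h}$-obstruction $Z$ that contains all the points $y_\sigma$.

*Proof.* We first list the branches. If the outer maximum is replaced by $0$, the branch is $c_\tau$ for some sign vector $\tau$.

Otherwise, any input consistent with the branch has $|t_k|\le\frac12$ and $\|w\|_1\le\frac12$. Then $|v_i^Tw|\le2^{-k-2}$, so by (2) the numbers $t_i$ and $t_i+v_i^Tw$ have the same strict sign $\tau_i$. The branch therefore has the form

$$c_\tau(s)-4^{-k}\big(\tfrac12\pm2^k(s-s_\tau)-e^Tw\big)\pm\Lambda v_\tau^Tw,\qquad e\in\{\pm1\}^{d-1},\tag{4}$$

with independent signs. Call it a *wall of pit $\tau$*.

Now $\Gamma(y_\sigma)=c_\sigma(s_\sigma)-\frac12 4^{-k}$. By (3), every $c_\tau$ exceeds this value at $y_\sigma$. For $\tau\ne\sigma$, put $\Delta=|s_\sigma-s_\tau|\ge2^{1-k}$. By (3) and (4), every wall of pit $\tau$ exceeds $\Gamma$ at $y_\sigma$ by at least $\Delta^2-2^{-k}\Delta>0$. So **the only branches with $\ell(y_\sigma)\le\Gamma(y_\sigma)$ are walls of pit $\sigma$.**

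Choose one point $\theta$ in each cell of Lemma 3, and let $Z$ consist of the points $(0,\theta)$ and $y_\sigma$. Since $|t_k(0)|=1$, we have $\Gamma(0,\theta)=c(0)$ for every $\Lambda>0$. Take $\Lambda$ so large that a wall lies strictly below $\Gamma$ at $(0,\theta)$ whenever its last summand in (4) is negative there.

Any two chosen points $\theta,\theta'$ are strictly separated by some $v_\sigma^\perp$. Each wall of pit $\sigma$ is then below $\Gamma$ at $(0,\theta)$ or at $(0,\theta')$, and every other branch is above $\Gamma$ at $y_\sigma$. Thus $((0,\theta),(0,\theta'),y_\sigma)$ is blocking. ∎

### 4.3 Many Obstructions in General Position

A few auxiliary functions could destroy a single obstruction. We therefore make many small copies of it, placed so that any one affine function misses most of them.

**Proposition 2.** There are a circuit $\Psi$ on $\mathbb R^d$ with $3k+d+2$ gates and finite sets $Z_\sigma$, $\sigma\in\{\pm1\}^k$, such that:

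(i) each $Z_\sigma$ is a $2^{(d-2)h}$-obstruction for $\Psi$ and its branches;

(ii) no hyperplane in $\mathbb R^{d+1}$ meets more than $2^d$ of their lifted hulls;

(iii) each $Z_\sigma$ contains $2^k$ collinear points, no three of which are collinear when lifted to the graph of $\Psi$.

*Proof.* Write $E=(t_0,\dots,t_k)^T$ and $E_\tau=(t_0^\tau,\dots,t_k^\tau)^T$. Choose a generic $(d-1)\times(k+1)$ matrix $V$ and a generic row vector $V_0$, and put

$$\zeta_\sigma=\big(s_\sigma,\ VE(s_\sigma),\ V_0E(s_\sigma)\big)\in\mathbb R^{d+1}.$$

Genericity has two consequences.

First, no $2^d+1$ of the $\zeta_\sigma$ lie in a hyperplane. Indeed, Lemma 2 applies to the vectors $E(s_\sigma)$, so any $2^d+1$ of them have affine dimension at least $d+1$. Their first coordinate is nonconstant, and $d$ further generic functionals raise the dimension of the image to $d+1$.

Second, $V_0E_\tau(s_\sigma)\ne V_0E(s_\sigma)$ for $\tau\ne\sigma$, because $t_k^\tau(s_\sigma)\ne0=t_k(s_\sigma)$.

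For $\varepsilon,\varepsilon'>0$, define

$$\Phi(s,w)=\varepsilon^{-1}\big(t_k(s),\ w-VE(s)\big),\qquad\Psi(s,w)=V_0E(s)+\varepsilon'\,\Gamma(\Phi(s,w)).$$

This adds $k$ gates to $\Gamma$. Replacing $E$ by $E_\tau$ in $\Phi$ gives an affine bijection $\Phi_\tau$. Every branch of $\Psi$ has the form $V_0E_\tau+\varepsilon'\ell\circ\Phi_\tau$, where $\ell$ is a branch of $\Gamma$.

Let $Z_\sigma=\Phi_\sigma^{-1}(Z)$. As $\varepsilon\to0$, this set shrinks to the point $(s_\sigma,VE(s_\sigma))$, near which $E=E_\sigma$ and $\Phi=\Phi_\sigma$. Take $\varepsilon$ small, and then $\varepsilon'$ small.

By the second consequence, all branches with $\tau\ne\sigma$ miss $Z_\sigma$. Those with $\tau=\sigma$ inherit the blocking inequalities of Proposition 1. This proves (i).

The lifted hull of $Z_\sigma$ lies as close to $\zeta_\sigma$ as we wish. Affine independence is an open condition, so the first consequence gives (ii).

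Finally, the points $y_\sigma$ are collinear, and by (3) their lifts to the graph of $\Gamma$ lie on a parabola. Each lifted copy of $Z$ is an invertible affine image of the original, which gives (iii). ∎

## 5 Realizing the Circuit in an MPC Controller

### 5.1 A Quadratic Program with Box Constraints

A program that imitates $\Psi$ on the sets $Z_\sigma$ will have other local linear functions elsewhere. These could act as auxiliary functions, so we must control all of them.

**Proposition 3.** Let $\Psi$ be a circuit with $g$ gates on $\mathbb R^d$, let $Z\subset[\frac18,\frac14]^d$ be finite, and let $\nu>0$. Put $m=g+d+2$. There are matrices $H_0\succ0$ and $L$, an affine function $\beta$, and $\eta>0$ with the following property. If $f(p)$ is the last entry of

$$\arg\min_{u\in[-1,1]^m}\ u^TH_0u-2u^TLp\tag{5}$$

and $\hat f=(f-\beta)/\eta$, then:

(i) $|\hat f-\Psi|<\nu$ on $Z$;

(ii) every local linear function of $\hat f$ on $\mathbb R^d$ either misses $Z$ or differs from some branch of $\Psi$ by less than $\nu$ on $Z$.

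*Proof.* **Construction.** Choose $\kappa>0$ such that all gate arguments satisfy $\kappa a_i<2$ for $p\in[-1,1]^d$. We give each variable $u_0,\dots,u_{m-1}$ a linear *target* $b_i$.

- The *guards* $u_0,\dots,u_d$ have targets $b_0=16p_1$ and $b_j=p_j$ for $1\le j\le d$.
- Gate $i$ has the variable $u_{d+i}$ and the target $b_{d+i}=\kappa\tilde a_i-u_0$.
- The output $u_{m-1}$ has the target $\sum_{j=0}^d4^{-j-1}u_j+\eta\tilde\Psi$.

Here $\tilde a_i$ and $\tilde\Psi$ are the affine expressions for the gate arguments and the output, after the substitutions

$$1\mapsto u_0,\qquad p_j\mapsto u_j,\qquad r_i\mapsto(u_{d+i}+u_0)/\kappa.$$

Thus guard targets depend only on $p$, and all other targets depend only on earlier variables. For small $\delta>0$, minimize

$$J=\sum_i\delta^i(u_i-b_i)^2$$

over $[-1,1]^m$. The map $u\mapsto(u_i-b_i)_i$ is triangular with unit diagonal. So $J$ has the form (5), up to a term independent of $u$.

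**Optimality conditions.** Let $\operatorname{sat}$ denote projection onto $[-1,1]$. The optimizer satisfies $u_i=\operatorname{sat}(u_i-\frac12\delta^{-i}\partial_iJ)$, that is,

$$u_i=\operatorname{sat}(b_i+e_i),\qquad e_i=\sum_{j>i}\delta^{j-i}\,\frac{\partial b_j}{\partial u_i}\,(u_j-b_j).\tag{6}$$

No guard $j$ contributes to this sum. Hence $e_i$ is a linear form in $u$ alone, and $e_i=O(\delta)$ uniformly over all $p\in\mathbb R^d$.

For $p\in Z$, it follows from (6) by induction that, as $\delta\to0$,

$$u_0\to1,\qquad u_j\to p_j,\qquad u_{d+i}\to\kappa r_i(p)-1.$$

Require $|\eta\tilde\Psi|\le\frac13$ on $[-1,1]^m$. Since $e_{m-1}=0$, the output then never saturates. On $Z$ we get

$$f\to\beta+\eta\Psi,\qquad\text{where }\ \beta(p)=\tfrac14+\sum_{j=1}^d4^{-j-1}p_j.$$

This proves (i) for small $\delta$.

**Patterns.** A *pattern* $\pi$ labels each variable as $+1$, $-1$ or free, with the output free. Impose $u_i=\pm1$ on the variables labeled $\pm1$, and $u_i=b_i+e_i$ on the free ones. At $\delta=0$ this linear system is triangular with unit diagonal. For small $\delta$ it therefore determines the output as an affine function $\ell_\pi^\delta(p)$, and

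$$\ell_\pi^\delta\to\beta_\pi+\eta\Psi_\pi\qquad(\delta\to0).$$

Here $\beta_\pi$ and $\Psi_\pi$ are the values of $\sum_j4^{-j-1}u_j$ and $\tilde\Psi$ under the system with $\delta=0$. They do not depend on $\eta$.

At each $p$, the value $f(p)$ equals $\ell_\pi^\delta(p)$ for the pattern of the optimizer. Finitely many proper affine subspaces cannot cover an open set. So every local linear function of $f$ is $\ell_\pi^\delta$ for a pattern that occurs at some $p$.

Call $\pi$ *standard* if $u_0$ is labeled $+1$ and $u_1,\dots,u_d$ are free.

**Nonstandard patterns.** Consider the system with $\delta=0$ at a point of $Z$. A nonstandard label changes $u_0$ by $-2$ or by an amount in $[1,3]$. It changes any other guard by an amount of absolute value in $[\frac34,\frac54]$. In every case the sign of the change depends only on the label.

Let $j$ be the first guard with a nonstandard label. Then $\beta_\pi-\beta$ has constant sign on $Z$, and

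$$|\beta_\pi-\beta|\ge4^{-j-1}\big(\tfrac34-\tfrac54\cdot\tfrac13\big)\ge\tfrac13\,4^{-d-1}.$$

Fix $\eta$ so small that also $\eta|\Psi_\pi-\Psi|<\frac13 4^{-d-1}$ on $Z$ for all patterns. For small $\delta$, every nonstandard $\ell_\pi^\delta$ then misses $Z$.

**Standard patterns.** There are finitely many patterns, so it remains to treat a standard $\pi$ that occurs at points $p_\delta$ along a sequence $\delta\to0$. Its free guards satisfy $u_j=p_{\delta,j}+O(\delta)$. After passing to a subsequence, $p_\delta$ converges to some $p\in[-1,1]^d$, and the optimizers converge too.

In the limit, $u_0=1$ and $u_j=p_j$. Induction in (6) gives

$$b_{d+i}=\kappa a_i(p)-1<1,\qquad u_{d+i}=\kappa r_i(p)-1.$$

So no gate variable is labeled $+1$. The label $-1$ implies $a_i(p)\le0$, and a free label implies $a_i(p)\ge0$. These two labels impose $r_i=0$ and $r_i=a_i$ respectively. Hence $\Psi_\pi$ is a branch of $\Psi$. Since $\beta_\pi=\beta$, we have $(\ell_\pi^\delta-\beta)/\eta\to\Psi_\pi$, which proves (ii). ∎

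### 5.2 The Plant

*Proof of Theorem 1.* Take $\Psi$ and the sets $Z_\sigma$ from Proposition 2. After an invertible affine change of input coordinates, their union lies in $[\frac18,\frac14]^d$. Apply Proposition 3 to this union. The program has

$$m=(3k+d+2)+d+2=3h+5d+4$$

variables.

For small $\nu$, properties (i)–(iii) of Proposition 2 hold for $\hat f$ and its local linear functions. Property (i) consists of finitely many strict inequalities, and is unaffected by functions that miss $Z_\sigma$. Property (ii) persists because the hyperplanes meeting a closed ball form a compact family. Property (iii) is an open condition.

A lattice form of $f$ gives one of $\hat f$ with the same numbers of terms and auxiliary functions. By (ii), each auxiliary function misses all but at most $2^d$ of the $2^{h+d}$ sets $Z_\sigma$. If there are fewer than $2^h$ auxiliary functions, then some $Z_\sigma$ is missed by all of them. Lemma 1 gives (a).

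By (iii), the restriction of $f$ to some line has at least $2^{k-1}$ affine pieces, and hence more than $2^h$ breakpoints. A maximum of $j$ affine functions has at most $j-1$ breakpoints on a line. This gives (b).

It remains to make (5) an MPC problem. Use the state $(p,\tilde p)\in\mathbb R^d\times\mathbb R^d$, and set

$$p(t+1)=0,\qquad\tilde p(t+1)=\gamma^{-1}p(t)-\gamma L^Tu(t),\qquad Q=I,\qquad R=H_0-\gamma^2LL^T,$$

with $\gamma>0$ so small that $R\succ0$. Since $A^2=0$ and $Q\succ0$, the stabilizing Riccati solution $P$ exists. Since $AB=0$, the only cost terms that involve $u=u(0)$ are

$$u^TRu+\|\gamma^{-1}p-\gamma L^Tu\|^2=u^TH_0u-2u^TLp+\gamma^{-2}\|p\|^2.$$

So for every $N_c\ge1$ the MPC law is the solution of (5), which has at most one convex region for each face of $[-1,1]^m$. The law does not depend on $\tilde p$. Restricting any form to $\tilde p=0$ therefore transfers (a) and (b) to the plant. ∎

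The proof uses the forms only at finitely many points of $[-1,1]^{2d}$. The bounds thus hold even if a form is required to be exact only on that cube.

If the terminal weight may be chosen freely, a long horizon can take the place of many inputs.

**Corollary 2.** Consider stable single-input plants with $|u|\le1$, no output constraints, and arbitrary $P\succeq0$. The worst-case number of terms in a smallest lattice representation is $2^{\Theta(N_c^2)}$, although the law has at most $3^{N_c+1}$ regions.

*Proof.* The upper bound is Theorem 2(a), whose proof uses only (1).

For large $N_c$, write $m=N_c+1=3h+5d+4$ with both $h$ and $d$ of order $N_c$. Let the state consist of $p$, with $p(t+1)=p(t)/2$, and a shift register holding the last $m$ inputs. The terminal state determines $p(0)$ and $U=(u(m-1),\dots,u(0))^T$ linearly. Take $Q=0$, a scalar $R>0$ with $H_0-RI\succ0$, and the terminal cost

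$$U^T(H_0-RI)U-2U^TLp(0)+c_0\|p(0)\|^2.$$

This is positive definite for large $c_0$. The MPC problem is then (5), and its first move is $f(p(0))$. ∎

## 6 Upper Bounds and Hinging Hyperplane Implementations

### 6.1 The Cones of the Active Sets

We treat the whole right-hand side $q\in\mathbb R^\rho$ of (1) as the parameter. For $\alpha\in\mathcal A$, put

$$\lambda_\alpha(q)=-(G_\alpha H^{-1}G_\alpha^T)^{-1}q_\alpha,\qquad z_\alpha(q)=-H^{-1}G_\alpha^T\lambda_\alpha(q),$$

with $z_\emptyset=0$. For $i\in\alpha$, let $\varphi_{\alpha,i}(q)$ be the corresponding entry of $\lambda_\alpha(q)$. For $i\notin\alpha$, let it be the slack $q_i-G_iz_\alpha(q)$. For each $\alpha$, these $\rho$ linear forms are a coordinate system on $\mathbb R^\rho$. Define

$$\mathcal C_\alpha=\{q:\varphi_{\alpha,i}(q)\ge0\text{ for all }i\}.$$

By the KKT conditions, $z^*=z_\alpha$ on $\mathcal C_\alpha$. By Carathéodory's theorem, multipliers can be chosen with independent support, so the cones cover all feasible $q$. In the interior of $\mathcal C_\alpha$ the active set is exactly $\alpha$, so the interiors are disjoint. In particular, $z^*$ is continuous and Lipschitz on the convex set of feasible $q$.

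*Proof of Theorem 2(a).* Let $\ell_1,\dots,\ell_N$ be the local linear functions of the component $f$, so that $N\le|\mathcal A|$. By [3, 4], $f$ is the maximum of the terms

$$\min\{\ell_i:\ell_i(x)\ge f(x)\},$$

where $x$ ranges over the interior points of $X$ at which the values $\ell_i(x)$ are distinct.

Such a term is determined by the index $j$ with $f(x)=\ell_j(x)$ and the signs of the $N-1$ differences $\ell_i(x)-\ell_j(x)$. These differences depend on $x$ only through $Sx$, and $S$ has rank at most $D=\min\{n,\rho\}$. For each $j$ there are therefore at most $\sum_{i\le D}\binom{N-1}{i}\le N^D$ sign patterns. ∎

*Proof of Theorem 2(b).* Consider one entry of $z^*$, and the same entry of each $z_\alpha$. The distance from $q$ to $\mathcal C_\alpha$ is at most a constant times $\max\{0,\max_i(-\varphi_{\alpha,i}(q))\}$. The difference $z^*-z_\alpha$ is Lipschitz and vanishes on $\mathcal C_\alpha$. For large $\Lambda$, the term

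$$\min\{z_\alpha,\ z_\alpha+\Lambda\varphi_{\alpha,1},\ \dots,\ z_\alpha+\Lambda\varphi_{\alpha,\rho}\}$$

is thus at most $z^*$ at every feasible $q$, with equality on $\mathcal C_\alpha$. Take the maximum over $\alpha$, substitute $q=W+Sx$, and add the linear part of the law. ∎

### 6.2 An Explicit Hinging Hyperplane Form

Inclusion–exclusion gives, for real numbers $a$ and $b_j$,

$$\max\Big\{a,\min_{j\in J}b_j\Big\}=\sum_{\emptyset\ne J'\subseteq J}(-1)^{|J'|+1}\max\Big\{a,\max_{j\in J'}b_j\Big\}.\tag{7}$$

The next lemma is known [5, 6]; we include its short proof.

**Lemma 4.** The maximum of a finite set $\mathcal T$ of affine functions on $\mathbb R^n$ is an integer combination of maxima of subsets of $\mathcal T$ with at most $n+1$ elements.

*Proof.* Suppose $|\mathcal T|\ge n+2$. By Radon's theorem, there are disjoint nonempty $I,J\subset\mathcal T$ such that a convex combination of $I$ differs from a convex combination of $J$ by a constant. After exchanging $I$ and $J$ if necessary, $\max I\ge\min J$ everywhere.

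Apply (7) with $a=\max(\mathcal T\setminus J)$. The left side equals $a$, and the summand with $J'=J$ is $\pm\max\mathcal T$. All other summands use proper subsets of $\mathcal T$, so induction applies. ∎

We now follow the optimizer along a ray, as parametric active-set methods do [19], and write the outcome as a single formula.

*Proof of Theorem 2(c).* Choose $\bar q\in\mathbb R^\rho$ with positive entries such that $\varphi_{\alpha,i}(\bar q)\ne0$ for all $\alpha$ and $i$. If $q$ is feasible, then so is $q+t\bar q$ for every $t\ge0$. For all but finitely many $t$, this point lies in exactly one cone $\mathcal C_\alpha$, and the derivative of $z^*$ along the ray is $z_\alpha(\bar q)$. For large $t$ the optimizer is $0$. Integrating gives

$$z^*(q)=-\sum_{\emptyset\ne\alpha\in\mathcal A}z_\alpha(\bar q)\operatorname{len}_\alpha(q),\tag{8}$$

where $\operatorname{len}_\alpha(q)$ is the length of the interval $\{t\ge0:q+t\bar q\in\mathcal C_\alpha\}$.

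Fix $\alpha\ne\emptyset$, and put $\tau_i(q)=-\varphi_{\alpha,i}(q)/\varphi_{\alpha,i}(\bar q)$. Let $J$ be the set of indices with $\varphi_{\alpha,i}(\bar q)<0$. It is nonempty, because $\bar q$ lies in the interior of $\mathcal C_\emptyset$. With $a=\max(\{0\}\cup\{\tau_i:i\notin J\})$, we have

$$\operatorname{len}_\alpha=\max\Big\{a,\min_{i\in J}\tau_i\Big\}-a.$$

By (7), this is an integer combination of maxima of subsets of $\{0,\tau_1,\dots,\tau_\rho\}$. Substitute $q=W+Sx$, apply Lemma 4, and collect equal subsets. At most $\sum_{j=1}^{n+1}\binom{\rho+1}{j}$ maxima remain, each with at most $\min\{n,\rho\}+1$ arguments.

Insert these expansions into (8) and absorb the absolute values of the coefficients into the maxima. The linear part of the law adds one summand, which is covered by the omitted set $\alpha=\emptyset$. ∎

## 7 Discussion: Consequences for Assured Architectures

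**AReN's second estimate has the right order of exponent.** For $6\le n\le\rho$, no analysis of the MPC problem and no removal of redundant terms can bring the worst-case lattice representation below $2^{\Theta(n\rho)}$ terms. In the network of [1, Figure 4], the first layer must contain all $N$ local linear functions. For the law in Theorem 1, that layer needs at least $N+2^h$ neurons, or else the network needs at least $2^{(d-2)h}$ min blocks.

**A change of representation removes that estimate.** Parts (b) and (c) of Theorem 2 give assured architectures of size $2^{O(\rho)}$ that depend only on $N_{\rm est}$ and the problem dimensions. For fixed $n$, the hinging hyperplane architecture has $O(\rho^{n+1}N_{\rm est})$ units per input. Part (b) also shows that the allowance of $2^{\Omega(\rho)}$ auxiliary functions in Theorem 1, at $N_c=2$, has the best possible order of exponent.

**The hinging hyperplane conjecture holds for MPC laws.** Corollary 1 gives $M^*\ge(U^*)^{\Omega(\min\{n,\rho\})}$. Once $n$ and $\rho$ exceed absolute constants, the worst-case hinging hyperplane form therefore has fewer units than the worst-case lattice representation, even when the latter is minimized with full knowledge of the law.

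Our lower bounds concern lattice and hinging hyperplane forms, and do not apply to unrestricted ReLU networks. We have not determined the constants in the exponents. We also leave open whether Corollary 2 holds with the Riccati terminal weight.
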